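\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yt}{\mathcal{Y}_{\mathrm{test}}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}

\title{When Does One Coarse Grid Determine a Solution Operator?\\
Zero-Shot Super-Resolution Beyond Interpolation}
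\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-shot super-resolution asks a model trained on coarse outputs to be accurate on finer grids. The guarantee of Subedi and Tewari contains an interpolation error that no amount of data removes. We study when this error is necessary for Darcy flow with an unknown, merely measurable permeability tensor whose eigenvalues lie in $[1/K,K]$. The answer depends on the dimension. In the plane, one $N\times N$ grid with $N\ge CK^3$ determines the entire solution operator with H\"older stability. Least squares on this grid converges at a polynomial rate on every finer grid, however fine the medium is. A resolution $N>K/18$ is necessary. In dimensions three and higher, a fixed grid suffices at small contrast, but no finite grid suffices above a contrast that depends only on the dimension. There the minimax error from $n$ noisy samples is at least $c(N\log n)^{-C}$. The stability estimate extends to nonlinear variational equations.
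\end{abstract}

\section{Introduction}
Operator learning estimates the solution map of a partial differential equation from input--output pairs. The outputs are usually recorded on a grid. Since the work of Li et al.\ \cite{Li}, it has been hoped that a learned operator can predict details that this grid is too coarse to show. This ability is called zero-shot super-resolution.

Subedi and Tewari \cite{ST} gave the question a mathematical form, with inputs known on the continuum and outputs known on a training grid. They proved that super-resolution can fail for discontinuous outputs. For $\alpha$-H\"older outputs and a grid of spacing $1/N$, they proved
\begin{equation}\label{eq:ST}
\text{fine-grid error}\ \lesssim\ \text{coarse-grid error}+N^{-2\alpha}.
\end{equation}
Nearest-neighbor interpolation of the coarse predictions also satisfies \eqref{eq:ST}. The bound therefore leaves the original hope undecided. \emph{With the training grid held fixed, can the fine-grid error tend to zero as the number of samples grows?}

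We address this question for the example by which \cite{ST} motivates the H\"older assumption. This is the map from the source to the solution of the Darcy equation, with an unknown bounded measurable coefficient. The class is infinite-dimensional, its operators are not translation equivariant, and the medium may have arbitrary structure inside each grid cell. There are three regimes.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Setting & Training grid & Minimax fine-grid error\\
\hline
$d=2$, any $K$ & fixed, $N\ge CK^3$ & $O(n^{-\kappa})$ for some $\kappa>0$\\
$d\ge3$, $K$ close to $1$ & fixed, $N\ge N_d$ & $O(n^{-\kappa})$ for some $\kappa>0$\\
$d\ge3$, $K\ge K_d$ & any finite grid & bounded away from $0$\\
\hline
\end{tabular}
\end{center}

In the first two regimes, structure arbitrarily far below the grid scale is learned without being observed. The resolution needed in the plane is set by the contrast of the medium alone, and it lies between $K/18$ and $CK^3$. In the third regime, the second term of \eqref{eq:ST} is necessary up to its exponent, unless the number of noisy samples is exponential in a power of $N$.

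The mechanism is unique continuation. An undetected defect of the model creates a field that is small at every training point. In the plane, such a field must decay so fast that the defects of all small balls together are negligible. In higher dimensions, a medium of bounded contrast can shield a region from all training points.

\section{Related Works}
\paragraph{Operator learning.} Zero-shot super-resolution was reported in \cite{Li}, and its failures were studied empirically in \cite{Sak}. Our observation model is that of \cite{ST}. The sample complexity of learning elliptic solution operators is analyzed in \cite{BHT,SO,CS}. The first two of these works allow rough coefficients. In all three, the learner accesses the outputs on the continuum or at a resolution that increases with the target accuracy.

\paragraph{Inverse problems.} By reciprocity, the data at a training point reveal a Green's function with a pole at that point. Our problem is therefore related to the identification of coefficients from interior solutions. Scalar coefficients are treated in \cite{Ale,Bon}, with stability under additional regularity or structure. The closest result we know is that of Bal and Uhlmann \cite{BU}, who recover a matrix coefficient from finitely many solutions. They assume that the coefficient and its divergence are H\"older continuous, choose boundary data suited to the coefficient, and measure the data error in $W^{2,\infty}$. Our planar theorem assumes no regularity, uses the same poles for all coefficients, and measures the data error in $L^1$. It estimates the solution operator, because homogenization rules out strong-norm stability of the coefficient.

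\paragraph{Techniques.} Three-circle inequalities for measurable planar coefficients come from quasiconformal factorization \cite{AE,AIM}. The iteration of Caccioppoli's inequality is standard in numerical homogenization \cite{MP,OZB}, and dense zero sets are combined with quasiconformal maps in \cite{LMNN}. The three-annulus argument follows Simon \cite{Sim}. Our first shield adapts the mode-switching construction of Pli\'s and Miller \cite{Pli,Mil}. Krymskii, Logunov and Pagano \cite{KLP} use mode switching to construct a solution with double exponential decay. Our second shield needs such decay for all solutions at once. It uses the stretching metric of \cite{AZRS} and the arithmetic behind enhanced dissipation by toral automorphisms \cite{FW}.

\section{Problem Formulation}
Let $\T=\T^d=\R^d/\mathbb{Z}^d$ with $d\ge2$. For $K\ge1$, let $\Acal_d(K)$ be the set of measurable symmetric matrix fields $A$ with $K^{-1}I\le A\le KI$, and put $L_A=-\dv(A\nabla\,\cdot\,)$. For $v\in L^\infty(\T)$, define $\G_Av=u$ by
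\[
L_Au=v-\int_\T v,\qquad u(0)=0 .
\]
Thus the pressure $u$, which is H\"older continuous, is measured relative to a reference point.

A \emph{training grid} is a finite set $\Y\subset\T$ containing $0$. Its fill distance is $h=\max_x\operatorname{dist}(x,\Y)$. The uniform grid $\Y_N$ with $N$ points per direction has $h=\sqrt d/(2N)$. The learner observes independent inputs $v_1,\dots,v_n\sim\mu$ and the numbers
\[
w_i(y)=\G_Av_i(y)+\sigma\xi_{iy},\qquad y\in\Y,
\]
where $\sigma\ge0$ and the $\xi_{iy}$ are independent standard Gaussians. Throughout, we assume that for some $\beta>d/2$ and $c_\mu>0$,
\begin{equation}\label{eq:mu}
\E\|v\|_\infty^4<\infty,\qquad
\E\langle g,v\rangle^2\ge c_\mu\|g\|_{H^{-\beta}}^2\quad\text{for all mean-zero }g\in L^1(\T).
\end{equation}
The Gaussian field with covariance $(I-\Delta)^{-\beta}$ is an example. As in \cite{ST}, the error on a finite set $S$ is
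\[
\Ecal_\mu(\mathrm F,\G,S)=\E_{v\sim\mu}\frac1{|S|}\sum_{y\in S}\big(\mathrm F(v)(y)-\G(v)(y)\big)^2 .
\]
For $S=\Y$ or $S=\T$, we also use the distribution-free discrepancy
\[
\D_S(A,B)=\sup_{\|v\|_\infty\le1}\ \sup_{y\in S}|\G_Av(y)-\G_Bv(y)|.
\]

\begin{definition}
For a class $\Ccal$ of coefficients, let
\[
R_n(\Ccal,\Y)=\sup_{\Yt}\ \inf_{\widehat{\mathrm F}_n}\ \sup_{A\in\Ccal}\ \E\,\Ecal_\mu(\widehat{\mathrm F}_n,\G_A,\Yt),
\]
where $\Yt\supseteq\Y$ ranges over finite sets and $\widehat{\mathrm F}_n$ over all estimators. The grid $\Y$ \emph{resolves} $\Ccal$ if $R_n(\Ccal,\Y)\to0$ as $n\to\infty$.
\end{definition}

\section{Impossibility on a Fixed Grid: Lower Bounds}
The counterexample of \cite{ST} changes the outputs on a set of measure zero. The following examples are solution operators of uniformly elliptic equations, so their outputs obey a common H\"older estimate.

\begin{theorem}[Impossibility]\label{thm:lb}
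For each $d\ge3$ there is $K_d$ such that \emph{(i)} and \emph{(ii)} hold for every $K\ge K_d$ and every training grid $\Y$.
\begin{itemize}
\item[\emph{(i)}] There are $A,B\in\Acal_d(K)$ with $\D_\Y(A,B)=0<\D_\T(A,B)$. Hence $\inf_nR_n(\Acal_d(K),\Y)>0$, even when $\sigma=0$.
\item[\emph{(ii)}] For every $\delta\in(0,1/3)$ there are $A,B\in\Acal_d(K)$ with
\[
\D_\Y(A,B)\le\delta,\qquad \D_\T(A,B)\ge c\big(|\Y|\log(1/\delta)\big)^{-C},
\]
where $c,C$ depend only on $d$. If $\sigma>0$ and $n\ge3$, then
\[
R_n(\Acal_d(K),\Y)\ge c\,(|\Y|\log n)^{-C},
\]
with constants depending only on $d,\mu,\sigma$.
\end{itemize}
In the plane there is an obstruction on grids that are coarse relative to the contrast.
\begin{itemize}
\item[\emph{(iii)}] If $d=2$, $\Y=\Y_N$ and $K\ge18N$, then the conclusions of \emph{(i)} hold.
\end{itemize}
\end{theorem}

The constant $K_d$ does not depend on the number or the positions of the training points. Part (i) gives a positive error even with unlimited noiseless data. Part (ii) quantifies the cost: error $\varepsilon$ requires either $\varepsilon^{-c}$ training points or $\exp(\varepsilon^{-c})$ samples.

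The proof is in Appendix~\ref{app:lb}. For (i), we modify the medium so that the Green's function of one training point is constant on a ball. Later modifications inside that ball do not affect this function. The training points can thus be treated one at a time, in nested balls, without increasing the contrast. For (ii), we surround a point by shells, each of which applies a hyperbolic map to the sphere. Every nonconstant angular mode has high frequency somewhere along the way, so it is strongly damped. For (iii), we pass a distorted mirror line through the grid. The data then detect only the sum of the permeabilities on its two sides.

When $\sigma>0$, the lower bounds on $R_n$ also hold for scalar permeabilities, after $K$ is multiplied by a dimensional constant (Appendix~\ref{app:scalar}).

\section{A Generalization Bound Without an Interpolation Term}
Our main result shows that these obstructions disappear in the plane once the grid is fine enough relative to the contrast.

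\begin{theorem}[One grid determines the operator]\label{thm:ub}
Let $A\in\Acal_d(K)$ and let $\Y$ have fill distance $h$. Assume one of the following.
\begin{itemize}
\item[\emph{(i)}] $d=2$ and $h\le c_0K^{-3}$, where $c_0>0$ is an absolute constant.
\item[\emph{(ii)}] $d\ge3$, and for some $\ell\in(0,1/2]$ we have $h\le c_1\ell$ and $|A(x)-A(x')|\le c_1$ whenever $|x-x'|\le\ell$. Here $c_1>0$ depends only on $d,K$.
\end{itemize}
Then for every $B\in\Acal_d(K)$,
\[
\D_\T(A,B)\le C\,\D_\Y(A,B)^{\theta}.
\]
The exponent $\theta\in(0,1)$ depends only on $d,K$. The constant $C$ depends only on $d,K$ and, in case \emph{(ii)}, on $\ell$.
\end{theorem}

Case (ii) covers every equicontinuous family of coefficients, and all measurable coefficients of small contrast. It restricts only the ground truth $A$.

The proof is in Appendix~\ref{app:ub}. Take a unit source at the center of a ball of radius about $r$, and a sink distributed according to the $B$-harmonic measure of that ball. In the medium $B$, this pair creates no field outside the ball. In the medium $A$, its field is therefore almost constant on the training grid. We show that the field is then $O(r^3)$ away from the ball, up to a constant. By reciprocity, $A$-harmonic functions obey the mean value property of $B$ with error $O(r^3)$. A random walk with steps of size $r$ crosses the domain in about $r^{-2}$ steps, so the accumulated error is small. The two Green's functions are thus almost proportional, and the training data fix the factor.

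\begin{corollary}[Learning from a fixed grid]\label{cor:learn}
Under the assumptions of Theorem~\ref{thm:ub}, for every $B\in\Acal_d(K)$ and every test grid,
\[
\Ecal_\mu(\G_B,\G_A,\Yt)\le C\,\Ecal_\mu(\G_B,\G_A,\Y)^{\theta/(\beta+1)} .
\]
If $\widehat A_n$ minimizes the mean squared training loss over $\Acal_d(K)$ up to $1/n$, then
\[
\E\sup_{\Yt}\Ecal_\mu(\G_{\widehat A_n},\G_A,\Yt)\le Cn^{-\kappa},\qquad \kappa=\frac{\theta}{(\beta+1)(4d+2)} .
\]
Here $C$ may also depend on $\mu$, $\sigma$ and $|\Y|$.
\end{corollary}

The formulation in \cite{ST} asks for a linear inequality between the two errors. A power cannot be avoided in general.

\begin{proposition}\label{prop:power}
Let $d=2$ and $K>2\beta+4$. For no training grid is there a constant $C$ such that $\Ecal_\mu(\G_B,\G_A,\Yt)\le C\,\Ecal_\mu(\G_B,\G_A,\Y)$ for all $A,B\in\Acal_2(K)$ and all test grids.
\end{proposition}

These two statements are proved in Appendices~\ref{app:learn} and~\ref{app:power}.

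\subsection{Critical Resolution and Critical Contrast}
Let $N_*(K)$ be the least $N$ for which $\Y_N$ resolves $\Acal_2(K)$. Let $K_*(d)$ be the supremum of those $K$ for which some finite grid resolves $\Acal_d(K)$. Theorem~\ref{thm:lb} and Corollary~\ref{cor:learn} give
\[
K/18<N_*(K)\le CK^3,\qquad K_*(2)=\infty,\qquad 1<K_*(d)<\infty\quad(d\ge3).
\]
To see that $K_*(d)>1$, note that every $A\in\Acal_d(K)\subset\Acal_d(2)$ satisfies the oscillation condition in (ii) when $K$ is close enough to $1$.

\section{When the Operator Is Nonlinear}
Linearizing a nonlinear equation in a rough medium produces a rough coefficient. Theorem~\ref{thm:ub}(i) applies to all such linearizations with the same grid.

Let $\mathcal W(K)$ consist of the energies $W(x,p)$ on $\T^2\times\R^2$ with the following properties. They are measurable in $x$ and $C^2$ in $p$, and $\nabla_pW(x,0)=0$. The Hessian $\nabla_p^2W$ has eigenvalues in $[1/K,K]$ and is $K$-Lipschitz in $p$. Define $\G_W(v)=u$ by
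\[
-\dv\nabla_pW(x,\nabla u)=v-\int_\T v,\qquad u(0)=0 .
\]

\begin{theorem}\label{thm:nl}
Let $d=2$ and $h\le c_0K^{-3}$. There are $C,\theta'>0$, depending only on $K$, such that for all $W,W'\in\mathcal W(K)$,
\[
\sup_{\|v\|_\infty\le1}\|\G_W(v)-\G_{W'}(v)\|_\infty
\le C\Big(\sup_{\|v\|_\infty\le2}\ \max_{y\in\Y}|\G_W(v)(y)-\G_{W'}(v)(y)|\Big)^{\theta'} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:nl}.

\section{Discussion and Future Work}
The outputs are H\"older continuous in all three regimes, so this property does not decide whether a fixed grid suffices. Our positive results use the fact that the model solves a local elliptic equation. They are information-theoretic. They give no efficient training algorithm and no guarantee for an unconstrained neural operator. They also assume periodic boundary conditions and continuum inputs, and the exponents are not optimized.

Three questions remain open. The first is the exact growth of $N_*(K)$. The second is the value of $K_*(d)$ for $d\ge3$. The third is whether a lower bound polynomial in $1/|\Y|$ persists with unlimited noiseless data.

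\begin{thebibliography}{99}\small
\bibitem{Ahl} L. Ahlfors. \emph{Lectures on Quasiconformal Mappings}. Van Nostrand, 1966.
\bibitem{Ale} G. Alessandrini. An identification problem for an elliptic equation in two variables. \emph{Ann. Mat. Pura Appl.} 145, 1986.
\bibitem{AE} G. Alessandrini and L. Escauriaza. Null-controllability of one-dimensional parabolic equations. \emph{ESAIM COCV} 14, 2008.
\bibitem{AZRS} V. Arnold, Ya. Zeldovich, A. Ruzmaikin and D. Sokolov. A magnetic field in a stationary flow with stretching in Riemannian space. \emph{Sov. Phys. JETP} 54, 1981.
\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin. \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton, 2009.
\bibitem{BU} G. Bal and G. Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. \emph{Comm. Pure Appl. Math.} 66, 2013.
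\bibitem{Bon} A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper. Diffusion coefficients estimation for elliptic partial differential equations. \emph{SIAM J. Math. Anal.} 49, 2017.
\bibitem{BHT} N. Boull\'e, D. Halikias and A. Townsend. Elliptic PDE learning is provably data-efficient. \emph{PNAS} 120, 2023.
\bibitem{CS} J. Chen and D. Sanz-Alonso. Convergence rates for learning pseudo-differential operators. arXiv:2601.04473, 2026.
\bibitem{FW} A. Fannjiang and L. Wo{\l}owski. Noise induced dissipation in Lebesgue-measure preserving maps on $d$-dimensional torus. \emph{J. Stat. Phys.} 113, 2003.
\bibitem{GT} D. Gilbarg and N. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{Gug} V. Gugenheim. Piecewise linear isotopy and embedding of elements and spheres (I). \emph{Proc. London Math. Soc.} 3, 1953.
\bibitem{KLP} S. Krymskii, A. Logunov and F. Pagano. Eigenfunctions with double exponential rate of localization. arXiv:2501.15354, 2025.
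\bibitem{Li} Z. Li et al. Fourier neural operator for parametric partial differential equations. \emph{ICLR}, 2021.
\bibitem{LSW} W. Littman, G. Stampacchia and H. Weinberger. Regular points for elliptic equations with discontinuous coefficients. \emph{Ann. Scuola Norm. Sup. Pisa} 17, 1963.
\bibitem{LMNN} A. Logunov, E. Malinnikova, N. Nadirashvili and F. Nazarov. The Landis conjecture on exponential decay. arXiv:2007.07034, 2020.
\bibitem{MP} A. M{\aa}lqvist and D. Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.} 83, 2014.
\bibitem{MS} A. Marino and S. Spagnolo. Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}D_j)$ con operatori $\sum D_j(\beta D_j)$. \emph{Ann. Scuola Norm. Sup. Pisa} 23, 1969.
\bibitem{Mey} N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} 17, 1963.
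\bibitem{Mil} K. Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients. \emph{Arch. Rational Mech. Anal.} 54, 1974.
\bibitem{OZB} H. Owhadi, L. Zhang and L. Berlyand. Polyharmonic homogenization, rough polyharmonic splines and sparse super-localization. \emph{ESAIM M2AN} 48, 2014.
\bibitem{Pli} A. Pli\'s. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. \emph{Bull. Acad. Polon. Sci.} 11, 1963.
\bibitem{Sak} M. Sakarvadia et al. The false promise of zero-shot super-resolution in machine-learned operators. Preprint, 2025.
\bibitem{SO} F. Sch\"afer and H. Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. \emph{SIAM J. Sci. Comput.} 46, 2024.
\bibitem{Sim} L. Simon. Isolated singularities of extrema of geometric variational problems. \emph{Lecture Notes in Math.} 1161, 1985.
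\bibitem{ST} U. Subedi and A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries}
We write $\Ball(x,r)$ for an open ball and call $u$ \emph{$A$-harmonic} if $L_Au=0$. Unless stated otherwise, constants depend only on the parameters listed in the result being proved. We use the following standard facts, in which $\alpha\in(0,1)$ and $C$ depend only on $d,K$.

\medskip\noindent\textbf{(F1) Regularity} \cite[Chapter 8]{GT}. We have $\|\G_Av\|_{C^{0,\alpha}}\le C\|v\|_\infty$. The maximum principle, Caccioppoli's inequality and the weak Harnack inequality hold. If $u$ is $A$-harmonic in $\Ball(x,r)$ and $t\le r$, then
\[
\sup_{\Ball(x,r/2)}|u|\le Cr^{-d}\|u\|_{L^1(\Ball(x,r))},\qquad
\osc_{\Ball(x,t)}u\le C(t/r)^\alpha\osc_{\Ball(x,r)}u .
\]
The second bound also holds at the boundary of a ball of radius at least $r$, if $u\in H^1$ is constant on that ball and $A$-harmonic in the rest of $\Ball(x,r)$.

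\medskip\noindent\textbf{(F2) Potentials} \cite{LSW}. A signed measure $m$ of total mass zero has a mean-zero potential $U_Am$, defined by $\langle U_Am,v\rangle=\int\G_Av\,dm$. It satisfies $\|U_Am\|_{W^{1,1}}\le C\|m\|$ and $L_AU_Am=m$. It is $A$-harmonic off the support of $m$, and it is the variational solution when $m\in H^{-1}$. Measures with disjoint supports obey reciprocity:
\[
\int U_Am\,dm'=\int U_Am'\,dm .
\]
The duality construction of \cite{LSW} applies without change on the torus.

\medskip\noindent\textbf{(F3) Perturbation.} If $A=B$ near the support of $m$, then $e=U_Bm-U_Am$ is the mean-zero $H^1$ solution of $L_Be=\dv((B-A)\nabla U_Am)$. To see this, mollify $m$ and use Caccioppoli's inequality to pass to the limit.

\medskip
Put $\Gamma^A_{x,y}=U_A(\delta_x-\delta_y)$ and $g_y=\Gamma^A_{y,0}-\Gamma^B_{y,0}$. Then
\begin{equation}\label{eq:kernel}
\G_Av(y)=\langle\Gamma^A_{y,0},v\rangle,\qquad
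\D_S(A,B)=\sup_{y\in S}\|g_y\|_1,\qquad
\|\Gamma^A_{x,y}\|_1\le C|x-y|^\alpha .
\end{equation}
The operator $\G_A$ determines the form $\int A\nabla u\cdot\nabla u$. Testing with localized plane waves shows that this form determines $A$. Hence $\D_\T(A,B)>0$ unless $A=B$ almost everywhere.

\begin{lemma}\label{lem:stat}
Let $A,B\in\Ccal\subset\Acal_d(K)$. With constants depending on $d,K,\mu$:
\begin{itemize}
\item[\emph{(a)}] $c\|g_y\|_1^{2\beta+2}\le\E\langle g_y,v\rangle^2\le C\|g_y\|_1^2$ for every $y$.
\item[\emph{(b)}] If $n|\Y|\D_\Y(A,B)^2\le c\sigma^2$, then $R_n(\Ccal,\Y)\ge c\,\D_\T(A,B)^C$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\|g_y\|_{W^{1,1}}\le C$, mollification gives $\|g_y\|_1\le Ct+Ct^{-\beta}\|g_y\|_{H^{-\beta}}$ for $0<t\le1$. Take $t=c\|g_y\|_1$ and use \eqref{eq:mu}. This gives the lower bound in (a), and the upper bound is immediate.

Let $D=\D_\T(A,B)$. By \eqref{eq:kernel}, $\|g_y\|_1\ge D/2$ on a ball of radius $cD^{1/\alpha}$. By (a), $\Ecal_\mu(\G_A,\G_B,\Y\cup\Y_{N'})\ge cD^C$ for large $N'$. The Kullback--Leibler divergence between the two laws of the data is at most $Cn|\Y|\D_\Y(A,B)^2/\sigma^2$, and the laws coincide if $\D_\Y(A,B)=0$. Le Cam's two-point bound proves (b).
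\end{proof}

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}
By Lemma~\ref{lem:stat}(b), it suffices to construct the pairs $A,B$. In part (ii), the bound on $R_n$ follows by taking $\delta=c(n|\Y|)^{-1/2}$.

We use one geometric observation. For a bounded interval $I$ and any $k$, the product $I\times\T^k$ has a smooth volume-preserving embedding into $\R^{k+1}$. For $k=1$, use $(s,\psi)\mapsto\sqrt{(s+C)/\pi}\,e^{2\pi i\psi}$ with $C$ large. The image lies in a rectangle, so the construction can be iterated.

\subsection{Proof of part (i)}
Call $(u,J)$ an \emph{elliptic pair} with constant $c>0$ if $u$ is Lipschitz, $J$ is bounded and divergence-free, and
\[
J\cdot\nabla u\ge c\,(|J|^2+|\nabla u|^2)\quad\text{almost everywhere.}
\]
Then $J=A\nabla u$ for the symmetric matrix
\begin{equation}\label{eq:pair}
A=I-\frac{\nabla u\otimes\nabla u}{|\nabla u|^2}+\frac{J\otimes J}{J\cdot\nabla u},
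\end{equation}
where $A=I$ if $\nabla u=0$. This matrix is positive definite. By homogeneity and compactness, its ellipticity depends only on $c$. It equals $I$ wherever $J=\nabla u$. Bi-Lipschitz changes of variables preserve elliptic pairs, with $J$ transformed as a flux density.

\begin{lemma}\label{lem:shield}
For $d\ge3$ there is an elliptic pair on $\R^d$ that equals $(x_1,e_1)$ outside a bounded set and vanishes on a nonempty open set.
\end{lemma}
\begin{proof}
\emph{Step 1: doubling a frequency.} Use coordinates $(t,\varphi,\psi)$, where the two angles are $2\pi$-periodic. For an integer $k\ge1$ and Lipschitz profiles $U(t),F(t)$, define the mode
\[
u=U\cos k\varphi,\qquad J_t=-F\cos k\varphi,\qquad J_\varphi=k^{-1}F'\sin k\varphi,\qquad J_\psi=0 .
\]
Modes in $\psi$ are defined in the same way. We have $\dv J=0$ and
\[
J\cdot\nabla u=-FU'\cos^2k\varphi-F'U\sin^2k\varphi .
\]
Suppose that on a compact interval the profiles are $C^1$ and positive, with negative derivatives. There the mode is elliptic and its gradient does not vanish.

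Let $\chi$ equal $1$ on $(-\infty,L]$, equal $0$ on $[L+1,\infty)$, and be linear in between. On $|t|\le L+1$, add the two modes
\[
k=1\text{ in }\varphi,\quad U=F=\chi(t)e^{-t};\qquad
k=2\text{ in }\psi,\quad U=2F=\chi(-t)e^{-t/2}.
\]
For $|t|\le L$, the sum satisfies $J=\operatorname{diag}(1,1,1/16)\nabla u$. For $L\le|t|\le L+1$, the mode being cut off is $O(e^{-L/2})$ relative to the other one. The sum is thus elliptic for a large fixed $L$.

On $[L+1,L+2]$, continue the second mode with $U$ and $F$ decreasing linearly to $U(L+1)/8$ and $U(L+1)/4$ respectively. After a shift and a normalization, we have an elliptic pair on $0\le t\le T$ with
\[
(u,J_t)|_{t=0}=(1,-1)\cos\varphi,\qquad (u,J_t)|_{t=T}=q\,(1,-2)\cos2\psi,\qquad 0<q\le1/8 .
\]

\emph{Step 2: extinction.} Let $T_j=2T(1-2^{-j})$. On $[T_j,T_{j+1}]$, use $q^ju$ and $(2q)^jJ$ evaluated at $2^j(t-T_j,\varphi,\psi)$, with the roles of the angles exchanged for odd $j$. The values and normal fluxes match at each $T_j$. The ellipticity constant does not depend on $j$. The potential, its gradient and the flux tend uniformly to zero as $t\to2T$, so the pair extends by zero.

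\emph{Step 3: embedding.} On $\R^2\times\T^{d-2}$, let $(s,\varphi)$ be polar coordinates in $\R^2$ and let $\psi$ be the angle of the first circle. Transport the pair by $s=1-t/(4T)$, and set it to zero for $s\le1/2$. At $s=1$, both its value and its outward flux equal $\cos\varphi$. It therefore extends by $(x_1,e_1)$ for $s>1$.

Finally, keep $x_1$ fixed and embed $\{|x_2|<2\}\times\T^{d-2}$ into $\R^{d-1}$, preserving volume. This map carries $(x_1,e_1)$ to $(x_1,e_1)$, so the pair extends to all of $\R^d$.
\end{proof}

Now let $\Gamma$ be harmonic and nonconstant in a ball $O$. Choose $x_0\in O$ with $p=\nabla\Gamma(x_0)\ne0$. Let $f$ be the difference between $\Gamma$ and its affine Taylor polynomial at $x_0$. On $\Ball(x_0,2s)$, the field $\nabla f$ is divergence-free and $O(s)$. By the Poincar\'e lemma, $\nabla f=\dv\Omega$ for an antisymmetric matrix field $\Omega=O(s^2)$.

Let $\eta$ be a cutoff supported in this ball, with $\eta=1$ on $\Ball(x_0,s)$ and $|\nabla\eta|\le C/s$. In the pair
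\[
\big(\Gamma-\eta f,\ \nabla\Gamma-\dv(\eta\Omega)\big),
\]
both the gradient and the flux equal $p+O(s)$. For small $s$ the pair is elliptic with constant $1/4$. On $\Ball(x_0,s)$ it is affine with flux $p$, so we can insert a rotated and rescaled copy of Lemma~\ref{lem:shield}. The resulting pair agrees with $(\Gamma,\nabla\Gamma)$ outside a compact subset of $O$, and its potential is constant on a ball $O'\subset O$. Its coefficient \eqref{eq:pair} equals $I$ on $O'$, and has ellipticity constant at most some $K_d\ge2$ depending only on $d$.

List $\Y\setminus\{0\}$ as $y_1,\dots,y_M$. Start with $A_0=I$ and a ball $O_0$ whose closure avoids $\Y$. Suppose that $A_{j-1}=I$ on $O_{j-1}$ and that $\Gamma^{A_{j-1}}_{y_i,0}$ is constant there for all $i<j$. Apply the construction to $\Gamma^{A_{j-1}}_{y_j,0}$ in $O_{j-1}$, or do nothing if this function is already constant there. We obtain $A_j\in\Acal_d(K_d)$ and a ball $O_j\subset O_{j-1}$.

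By (F3), the modified potential equals $\Gamma^{A_j}_{y_j,0}$ up to a constant. Also by (F3), the potentials with $i<j$ are unchanged, because their gradients vanish where the coefficient changed. This continues the induction. Let $A=A_M$, and let $B$ equal $2I$ on $O_M$ and $A$ elsewhere. A last use of (F3) gives $\D_\Y(A,B)=0$. \qed

\subsection{Proof of part (ii)}
\emph{Step 1: the medium.} Let
\[
S=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad \lambda=\frac{3+\sqrt5}2,\qquad \Sigma=\T^2/(\xi\sim-\xi).
\]
The eigenvalues of $S$ are $\lambda^{\pm1}$. The flat surface $\Sigma$ is a piecewise linear (PL) sphere, so there is a bi-Lipschitz map $\pi:\Sigma\to\mathbb S^2$. The matrix $S^{-1}$ induces an orientation-preserving PL homeomorphism of $\Sigma$. Every such homeomorphism of a sphere is PL isotopic to the identity \cite{Gug}. Hence there are maps $\Theta_t$ with $\Theta_0=\mathrm{id}$ and $\Theta_1=S^{-1}$ such that $(\xi,t)\mapsto(\Theta_t\xi,t)$ is bi-Lipschitz on $\Sigma\times[0,1]$. Define
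\[
X(\xi,t)=e^{-t}\,\pi\big(\Theta_{t-j}(S^{-j}\xi)\big),\qquad j\le t\le j+1,\quad j=0,1,\dots
\]
The definitions agree at integers, and $X$ maps $\Sigma\times(0,\infty)$ onto the punctured unit ball of $\R^3$. On the product of this ball with $\T^{d-3}$, whose coordinate is $\zeta$, consider the energy
\[
Q(u)=\int e^{-t}\big(|\partial_tu|^2+|S^t\nabla_\xi u|^2+e^{-2t}|\nabla_\zeta u|^2\big)\,d\xi\,dt\,d\zeta .
\]
On the $j$th shell, put $\xi'=S^{-j}\xi$ and $t'=t-j$. Then $S^t\nabla_\xi=S^{t'}\nabla_{\xi'}$, and $X$ is $e^{-j}$ times a fixed bi-Lipschitz map of $(\xi',t')$. So $Q$ is the energy of a coefficient whose ellipticity is bounded uniformly in $j$. Lebesgue measure is comparable to $e^{-3t}d\xi\,dt\,d\zeta$.

There is a ball of radius $\varrho\asymp|\Y|^{-1/d}$ whose double avoids $\Y$. Place the product in this ball by a fixed smooth embedding scaled by $\varrho$, and call the image $O$. Let $A$ have energy $\varrho^{d-2}Q$ on $O$ and equal $I$ elsewhere. For $T\ge1$, obtain $B$ by doubling the term $|S^t\nabla_\xi u|^2$ on $\{t\ge T\}$. Then $A\le B\le2A$, and $A,B\in\Acal_d(K_d)$ after $K_d$ is enlarged.

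\emph{Step 2: the training grid barely detects the change.} Let $u\in H^1(O)$ be $A$-harmonic. Lift it to an even function of $\xi\in\T^2$. Its Fourier coefficient $a(t)$ at the frequency $(k,l)\in\mathbb Z^2\times\mathbb Z^{d-3}$ solves
\[
(e^{-t}a')'=e^{-t}Va,\qquad V=4\pi^2\big(|S^tk|^2+e^{-2t}|l|^2\big).
\]
Let $k\ne0$, and let $k_\pm$ be its coordinates in an orthonormal eigenbasis of $S$. Then
\[
|k_+k_-|=|k_1^2-k_1k_2-k_2^2|/\sqrt5\ge1/\sqrt5 .
\]
Consequently $V\ge c$, and
\[
\int_0^T\sqrt V\,dt\ge c\big(|k_-|+\lambda^T|k_+|\big)\ge c\lambda^{T/2}.
\]
Let $\mathcal I(t)=\int_t^\infty e^{-s}(|a'|^2+V|a|^2)\,ds$. The function $e^{-s}a'\bar a$ is integrable, so integration by parts leaves no term at infinity. Thus
\[
\mathcal I(t)=-e^{-t}\operatorname{Re}(a'\bar a)\le-\frac{\mathcal I'(t)}{2\sqrt V},
\qquad\text{and so}\qquad
\mathcal I(T)\le e^{-c\lambda^{T/2}}\mathcal I(0).
\]
Modes with $k=0$ do not contribute to the form of $B-A$. Summing over the other modes gives
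\[
\int(B-A)\nabla u\cdot\nabla u\le e^{-c\lambda^{T/2}}\int_OA\nabla u\cdot\nabla u .
\]
For $u=\Gamma^A_{y,0}$ with $y\in\Y$, the last integral is at most $C\varrho^{-C}$ by (F1) and (F2). The energy estimate in (F3) and Poincar\'e's inequality now yield
\begin{equation}\label{eq:hidden}
\D_\Y(A,B)\le C\varrho^{-C}e^{-c\lambda^{T/2}} .
\end{equation}

\emph{Step 3: the operators differ.} Fix a nonzero $\eta\in C_c^\infty(0,1)$. Let $u=\eta(t-T)\cos2\pi\xi_1$, extended by zero, and let $v=L_Au$. Integrating by parts in $Q$ shows that $v$ is a mean-zero function with $\|v\|_\infty\le C\varrho^{-2}e^{2T}\lambda^{2T}$.

In the $A$-energy inner product, the form of $B$ is $I+H$ with $0\le H\le I$. Since $I-(I+H)^{-1}\ge H/2$, we have
\begin{equation}\label{eq:gap}
\langle v,\G_Av-\G_Bv\rangle\ge\tfrac12\int(B-A)\nabla u\cdot\nabla u .
\end{equation}
The right side is at least $c\varrho^{d-2}e^{-T}$, and the left side is at most $\D_\T(A,B)\|v\|_\infty^2$. Hence $\D_\T(A,B)\ge c(\varrho e^{-T})^C$.

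Choose $\lambda^{T/2}=C\log(1/(\varrho\delta))$ with $C$ large. Then \eqref{eq:hidden} is at most $\delta$, and $\D_\T(A,B)\ge c(|\Y|\log(1/\delta))^{-C}$. \qed

\subsection{Proof of part (iii)}
Let $f$ be the continuous periodic function that equals $x_2/N$ on $[0,1-1/N]$ and is linear on $[1-1/N,1]$. Then $|f'|\le1$. The coordinates
\[
z_1=x_1+f(x_2),\qquad z_2=x_2-Nz_1
\]
define an area-preserving bi-Lipschitz map of $\T^2$. It sends $\Y_N$ into $\{z_2=0\}$. Consider the energies
\[
Q_a(u)=\int a(z_2)\big(N^{-1}|\partial_{z_1}u|^2+N|\partial_{z_2}u|^2\big)\,dz .
\]
Let $A$ correspond to the weight $1$. Let $B$ correspond to the weight $a$ equal to $3/2$ on $(0,\frac12)$ and $1/2$ on $(-\frac12,0)$. In the $x$ coordinates,
\[
A=\begin{pmatrix}1&-f'\\0&1\end{pmatrix}\begin{pmatrix}1/N&1\\1&2N\end{pmatrix}\begin{pmatrix}1&0\\-f'&1\end{pmatrix},\qquad B=aA .
\]
The matrix $A$ has determinant $1$ and norm at most $9N$. Hence $A,B\in\Acal_2(18N)$.

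Write $\bar z=(z_1,-z_2)$. For $u=\G_Bv$, put $\tilde u(z)=\frac12\big(a(z_2)u(z)+a(-z_2)u(\bar z)\big)$. This is an even, continuous $H^1$ function, equal to $u$ on $\{z_2=0\}$. For every even test function $\phi$,
\[
Q_1(\tilde u,\phi)=Q_a(u,\phi)=\Big\langle v-\int v,\phi\Big\rangle .
\]
Since $\tilde u(0)=0$, it follows that $\tilde u$ is the even part of $\G_Av$. Therefore $\G_Av=\G_Bv$ on $\{z_2=0\}\supset\Y_N$. \qed

\subsection{Scalar coefficients}\label{app:scalar}
By \cite{MS}, every $A\in\Acal_d(K)$ is a $G$-limit of scalar coefficients $A_j\in\Acal_d(C_dK)$. In particular, the solutions converge for each fixed input. By (F2) and \eqref{eq:kernel}, the kernels $y\mapsto\Gamma^{A_j}_{y,0}$ are precompact in $C(\T;L^1)$. Hence $\D_\T(A_j,A)\to0$. For $\sigma>0$ and each $n$, apply Lemma~\ref{lem:stat}(b) to sufficiently close scalar approximations of the pairs constructed above.

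\section{Proof of Theorem \ref{thm:ub}}\label{app:ub}
We may assume $h\le1/64$. The hypotheses on $A$ and $\Y$ otherwise enter only through the following lemma.

\begin{lemma}[Propagation from the grid]\label{lem:prop}
Under \emph{(i)} or \emph{(ii)} of Theorem~\ref{thm:ub}, there are $b\ge1$, $\gamma\in(0,1)$ and $s_*,r_0\in(0,1/16]$ with the following property. Let $x\in\T$ and $r\le r_0$. Let $u$ be $A$-harmonic outside $\overline\Ball(x,r)$, with $|u|\le1$ there and $|u|\le r^b$ on $\Y\setminus\Ball(x,s_*)$. Then
\[
\osc_{\T\setminus\Ball(x,r^\gamma)}u\le r^{d+3}.
\]
The exponents $b,\gamma$ depend only on $d,K$, and $s_*,r_0$ depend only on $d,K,\ell$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:prop} in the plane}
Here $c,C$ are absolute constants. Take $s_*=1/16$, $b=12$ and $\tau=r^{12}$, with $r\le1/32$. Write $\Ball_s=\Ball(x,s)$ and $M(s)=\osc_{\T\setminus\Ball_s}u$. We may assume that $u$ is nonconstant.

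\emph{Step 1: decay at the unit scale.} Let $w=(u-\tau)_+$. Fix $z\notin\Ball_{1/8}$ and $t\in(h,2h)$. The disc $\Ball(z,t)$ contains a training point at which $u\le\tau$. By the minimum principle, $w$ vanishes somewhere on $\partial\Ball(z,t)$. By the maximum principle, $w\ge w(z)$ somewhere on the same circle. For almost every $t$, it follows that $w(z)^2\le2\pi t\int_{\partial\Ball(z,t)}|\nabla w|^2$. Dividing by $t$ and integrating gives
\begin{equation}\label{eq:circle}
w(z)^2\le C\int_{\Ball(z,2h)}|\nabla w|^2,\qquad z\notin\Ball_{1/8}.
\end{equation}

Let $\mathcal I(s)=\int_{\T\setminus\Ball_s}|\nabla w|^2$. Apply Caccioppoli's inequality to the subsolution $w$, and then integrate \eqref{eq:circle} in $z$. For radii between $1/8$ and $1/4$, we obtain
\[
\mathcal I(s+2h+t)\le\frac{4K^2}{t^2}\int_{\T\setminus\Ball_{s+2h}}w^2\le C\Big(\frac{Kh}t\Big)^2\mathcal I(s).
\]
Take $t$ to be a large multiple of $Kh$ and iterate. This gives $\mathcal I(7/32)\le Ce^{-c/(Kh)}\mathcal I(5/32)$.

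There is a training point outside $\Ball_{1/8}$, so $w\le M(1/8)$ outside that disc. Caccioppoli's inequality then gives $\mathcal I(5/32)\le CK^2M(1/8)^2$. Use \eqref{eq:circle} once more, and repeat the argument for $-u$. We conclude that
\begin{equation}\label{eq:unit}
M(1/4)\le2\tau+CKe^{-c/(Kh)}M(1/8).
\end{equation}

\emph{Step 2: three circles.} The flux of $A\nabla u$ around $\Ball_r$ is zero, because $u$ is $A$-harmonic on the rest of the torus. So $u$ has a single-valued stream function $u^*$ on $\Ball_{1/2}\setminus\overline\Ball_r$. The inequality $|p|^2+|Ap|^2\le(K+K^{-1})Ap\cdot p$ says that $u+iu^*$ is $K$-quasiregular.

Extend its Beltrami coefficient by zero to $\Ball_r$. The measurable Riemann mapping theorem and Sto\"ilow factorization \cite[Chapter 5]{AIM} give $u+iu^*=H\circ\chi$. Here $\chi$ maps $\Ball_{1/2}$ $K$-quasiconformally onto the unit disc, $\chi(x)=0$, and $H$ is holomorphic off $\chi(\overline\Ball_r)$. Mori's theorem \cite{Ahl}, applied to $\chi$ and its inverse, gives
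\[
(|z-z'|/8)^K\le|\chi(z)-\chi(z')|\le32|z-z'|^{1/K}
\]
on the closed Euclidean disc. Put $a=64^{-K}$ and $s_r=64r^{1/K}$, with $r$ so small that $s_r<a$. Then
\[
\chi(\overline\Ball_r)\subset\{|\zeta|\le s_r/2\},\qquad
\chi(\overline\Ball_{1/4})\subset\{|\zeta|\le1-2a\},\qquad
\chi(\Ball_\rho)\supset\{|\zeta|<(\rho/8)^K\}.
\]

Let $\Phi(s)=\max_{|\zeta|=s}|\zeta H'(\zeta)|$. Gradient estimates for $\operatorname{Re}H$ give the first two bounds below. The maximum principle for $u$ gives the third, for $\rho\le1/4$ with $(\rho/8)^K\ge s_r$:
\begin{equation}\label{eq:Phi}
\Phi(s_r)\le C,\qquad \Phi(1-a)\le Ca^{-1}M(1/4),\qquad M(\rho)\le\pi\,\Phi\big((\rho/8)^K\big).
\end{equation}

Set $\Psi(s)=s^{12K}\Phi(s)$. By \eqref{eq:unit} and \eqref{eq:Phi},
\[
\Psi(1-a)\le Ca^{-1}\tau+CKa^{-1-12K}e^{-c/(Kh)}\,\Psi(a).
\]
We have $a^{-1-12K}\le e^{CK^2}$. If $h\le c_0K^{-3}$ with $c_0$ small, the factor in front of $\Psi(a)$ is therefore at most $1/2$.

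By Hadamard's theorem, $\log\Psi$ is convex in $\log s$. Its maximum on $[s_r,1-a]$ is thus attained at an endpoint. At $1-a$ the maximum would be at most $2Ca^{-1}\tau$, and at $s_r$ it would be at most $Cs_r^{12K}$. In both cases $\Psi\le C_Kr^{12}$ on the whole interval.

Take $\gamma=1/(2K^2)$ and $\rho=r^\gamma$. For small $r$, \eqref{eq:Phi} gives
\[
M(\rho)\le C_Kr^{12}\rho^{-12K^2}=C_Kr^6\le r^5 . \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma \ref{lem:prop} for small local oscillation}
Let $d\ge3$, $b=d+9/2$ and $\tau=r^b$.

\emph{Step 1: three annuli.} We claim that there are $\lambda\ge8$ and $\varepsilon>0$, depending only on $d$, with the following property. Suppose that $|A-I|\le\varepsilon$ and that $f$ is $A$-harmonic on $\{1/\lambda<|z|<3\lambda\}$. Suppose also that $|f|\le\lambda^b$ there, and $|f|\le\lambda^{-b}$ for $|z|\ge\lambda$. Then $|f|\le1/4$ on the unit sphere.

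First let $A=I$. At radius $s$, the component of $f$ of spherical degree $j$ is $s^jP_j+s^{-j'}Q_j$. Here $j'=j+d-2$, and $P_j,Q_j$ are spherical harmonics. The projection onto degree $j$ has $L^\infty$ norm at most $C_j=C(1+j)^C$. The radii $\lambda$ and $2\lambda$ give
\[
|P_j|\le C_j\lambda^{-b-j},\qquad |Q_j|\le C_j\lambda^{j'-b}.
\]
The radius $2/\lambda$ then gives $|Q_j|\le C_j2^{j'}\lambda^{b-j'}$. Since $|b-j'|\ge1/2$, summing over $j$ gives $|f|\le C\lambda^{-1/2}$ on the unit sphere. Fix $\lambda$ so that this is at most $1/8$.

If no $\varepsilon$ worked, there would be a sequence of counterexamples with coefficients tending uniformly to $I$. By (F1), a subsequence converges locally uniformly and weakly in $H^1_{\rm loc}$ to a harmonic function. This contradicts the bound $1/8$ and proves the claim.

\emph{Step 2: iteration.} Let $E_s=x+A(x)^{1/2}\Ball(0,s)$ and $M(s)=\osc_{\T\setminus E_s}u$. Put $s_j=\lambda^{-j}\ell/(4\sqrt K)$ and $s_*=\ell/(8K)$. Let $J$ be the largest index with $s_J>\sqrt K\,r$, and set $m_j=\lambda^{-jb}M(s_j)$.

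After the linear change of variables that makes $E_s$ a ball, the coefficient on $E_{3s_0}$ is within $Kc_1\le\varepsilon$ of $I$. Apply Step 1 at scale $s_j$ to a multiple of $u-u(z)$, for some $z\notin E_{s_0}$. With the maximum principle, this gives
\[
m_j\le\tfrac12\max(m_{j-1},m_{j+1}),\qquad 1\le j<J .
\]
Each point outside $E_{s_0}$ is within $h$ of a training point outside $\Ball(x,s_*)$. For small $c_1$, the H\"older estimate gives
\[
m_0\le2\tau+C(h/\ell)^\alpha M(s_1)\le2\tau+\tfrac12m_1 .
\]
Considering an index at which $m_j$ is largest, we find $\max_jm_j\le\max(4\tau,m_J)\le Cr^b$. Hence $M(s)\le C(r/s)^b$ for $s_J\le s\le s_0$. With $\gamma=1/b$, the oscillation outside $\Ball(x,r^\gamma)$ is at most $Cr^{b-1}\le r^{d+3}$ for small $r$. \qed

\subsection{From propagation to stability}
Let $\delta=\D_\Y(A,B)$. Let $r>0$ be small and satisfy $\delta^{\alpha/(\alpha+d)}\le r^b$. We will show that $\D_\T(A,B)\le Cr^{c}$, with $c>0$ depending only on $d,K$. This proves the theorem for small $\delta$, including $\delta=0$. The remaining case follows from $\D_\T(A,B)\le C$.

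\emph{Step 1: a mean value defect.} Let $\omega_z$ be the $B$-harmonic measure of $\Ball(z,r/2)$ seen from $z$. It is a probability measure on the boundary sphere. Put
\[
m_z=\delta_z-\omega_z,\qquad Pf(z)=\int f\,d\omega_z .
\]
Thus $\int f\,dm_z=0$ whenever $f$ is $B$-harmonic near the closed ball.

Let $y,y'\in\Y\setminus\Ball(z,s_*)$ and $g=\Gamma^A_{y,y'}-\Gamma^B_{y,y'}$. Then $\|g\|_1\le2\delta$, and $g$ has bounded $C^{0,\alpha}$ norm on $\Ball(z,s_*/2)$. By interpolation, $|g|\le C\delta^{\alpha/(\alpha+d)}\le Cr^b$ on $\Ball(z,s_*/4)$. For $u=U_Am_z$, reciprocity gives
\[
u(y)-u(y')=\int\Gamma^A_{y,y'}\,dm_z=\int g\,dm_z=O(r^b).
\]
By (F1) and (F2), $|u|\le Cr^{-d}$ outside $\Ball(z,r)$. Lemma~\ref{lem:prop}, applied to $cr^d(u-u(y'))$, now yields
\begin{equation}\label{eq:defect}
\osc_{\T\setminus\Ball(z,r^\gamma)}U_Am_z\le Cr^3\qquad\text{for every }z\in\T .
\end{equation}

\emph{Step 2: condenser potentials are close.} Fix $x,y$ at distance at least $1/4$, and let $r^\gamma<\rho<1/16$. Put $E=\overline\Ball(x,\rho)$ and $E'=\overline\Ball(y,\rho)$. Let $\phi_A$ minimize the $A$-energy among functions equal to $1$ on $E$ and $0$ on $E'$, and let $k_A$ be its energy. Then $0\le\phi_A\le1$, and
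\[
L_A\phi_A=k_A(\nu_A-\nu_A'),\qquad c\rho^d\le k_A\le C,
\]
where $\nu_A,\nu_A'$ are probability measures on $E,E'$. Indeed, $\phi_A$ is a supersolution off $E'$ and a subsolution off $E$, and testing with $\phi_A$ and $1$ identifies the masses. The bounds on $k_A$ follow from Poincar\'e's inequality and a fixed cutoff function. Define the same objects for $B$, and put $e=\phi_A-\phi_B$.

Let $\Omega$ be the set of points at distance more than $r^\gamma$ from $E\cup E'$. For $z\in\Omega$ we have $\phi_B(z)=P\phi_B(z)$. Reciprocity and \eqref{eq:defect} therefore give
\[
|e(z)-Pe(z)|=k_A\Big|\int U_Am_z\,d(\nu_A-\nu_A')\Big|\le Cr^3 .
\]
Outside $\Omega$, the boundary H\"older estimate gives $|e|\le C(r^\gamma/\rho)^\alpha$.

Let $Z=\G_B(-\mathbf 1_E/|E|)$. Then $L_BZ=1$ off $E$, and $\|Z\|_\infty\le C\rho^{-d}$. For $z\in\Omega$, the difference $Z(z)-PZ(z)$ equals $f(z)$, where $f\in H^1_0(\Ball(z,r/2))$ solves $L_Bf=1$. We claim that $f(z)\ge cr^2$. The function $f$ dominates the corresponding solution on $\Ball(z,r/4)$, whose integral is at least $cr^{d+2}$ by the variational principle. The weak Harnack inequality proves the claim.

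For a large constant $C'$, the two continuous functions $\psi=\pm e-C'rZ$ thus satisfy $\psi<P\psi$ on $\Omega$. Neither can attain its maximum in $\Omega$. It follows that
\[
\|e\|_\infty\le C(r^\gamma/\rho)^\alpha+Cr\rho^{-d}.
\]
Take $\rho=r^{\gamma\alpha/(2d+2)}$. Then $\|e\|_\infty\le C\rho^{d+\alpha}$.

\emph{Step 3: Green's functions are nearly proportional.} We have $\phi_A-\int\phi_A=k_AU_A(\nu_A-\nu_A')$. By \eqref{eq:kernel}, $\|U_A(\nu_A-\nu'_A)-\Gamma^A_{x,y}\|_1\le C\rho^\alpha$. The same holds for $B$. With $t=k_B/k_A$, Step 2 gives
\begin{equation}\label{eq:prop}
\|\Gamma^A_{x,y}-t\,\Gamma^B_{x,y}\|_1\le C(1+t)\rho^\alpha .
\end{equation}

We also need a flux bound. If a measure $m$ of total mass zero coincides with $a\delta_y$ on $\Ball(y,1/4)$, then
\begin{equation}\label{eq:flux}
|a|\le C\|U_Bm\|_1 .
\end{equation}
To prove it, take a smooth $\eta$ supported in $\Ball(y,1/8)$ and equal to $1$ on $\Ball(y,1/16)$. Then $a=\int B\nabla U_Bm\cdot\nabla\eta$. Caccioppoli's inequality and local boundedness on the annulus give \eqref{eq:flux}.

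In particular, $\|\Gamma^B_{x,y}\|_1\ge c$. Since $\|\Gamma^A_{x,y}\|_1\le C$, inequality \eqref{eq:prop} forces $t\le C$ for small $\rho$.

\emph{Step 4: the factor is nearly one.} Given $x\in\T$, choose $y_0,y_1\in\Y$ so that $x,y_0,y_1$ are at mutual distances at least $1/4$. Let $t_0,t_1$ be the corresponding factors in \eqref{eq:prop}. For both coefficients we have $\Gamma_{x,y_0}-\Gamma_{x,y_1}=\Gamma_{y_1,y_0}$, and $\|\Gamma^A_{y_1,y_0}-\Gamma^B_{y_1,y_0}\|_1\le2\delta$. Hence
\[
\|(t_0-1)\Gamma^B_{x,y_0}-(t_1-1)\Gamma^B_{x,y_1}\|_1\le C\rho^\alpha+2\delta .
\]
Applying \eqref{eq:flux} at $y_0$ gives $|t_0-1|\le C(\rho^\alpha+\delta)$. Finally, $\Gamma_{x,0}=\Gamma_{x,y_0}+\Gamma_{y_0,0}$, so
\[
\|\Gamma^A_{x,0}-\Gamma^B_{x,0}\|_1\le C(\rho^\alpha+\delta)\le Cr^c .
\]
Taking the supremum over $x$ completes the proof. \qed

\section{Proof of Corollary \ref{cor:learn}}\label{app:learn}
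Lemma~\ref{lem:stat}(a) gives
\[
\Ecal_\mu(\G_B,\G_A,\Yt)\le C\,\D_\T(A,B)^2,\qquad
\D_\Y(A,B)^{2\beta+2}\le C|\Y|\,\Ecal_\mu(\G_B,\G_A,\Y).
\]
With Theorem~\ref{thm:ub}, these prove the first assertion.

The class of kernels is separable, so a measurable approximate minimizer exists. The training loss of $B$ minus that of $A$ is the average over $y\in\Y$ of
\[
Z_y(g_y)=\frac1n\sum_{i=1}^n\big(\langle g_y,v_i\rangle^2+2\sigma\xi_{iy}\langle g_y,v_i\rangle\big).
\]
The expectation of this average is $\Ecal_\mu(\G_B,\G_A,\Y)$.

Every $g_y$ lies in a fixed ball of $W^{1,1}$. By Jackson's theorem, each $g$ in this ball is within $C/J$ in $L^1$ of a trigonometric polynomial of degree at most $J$. This polynomial has $O(J^d)$ bounded coefficients. On such polynomials, $Z_y-\E Z_y$ is a combination, with bounded weights, of $O(J^{2d})$ fixed centered empirical means. By \eqref{eq:mu}, each of them has variance $O(1/n)$. Therefore
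\[
\E\sup_g|Z_y(g)-\E Z_y(g)|\le C/J+CJ^{2d}/\sqrt n .
\]
Taking $J\asymp n^{1/(4d+2)}$ gives $\E\,\Ecal_\mu(\G_{\widehat A_n},\G_A,\Y)\le Cn^{-1/(4d+2)}$. The first assertion and Jensen's inequality finish the proof. \qed

\section{Proof of Proposition \ref{prop:power}}\label{app:power}
Fix a closed disc avoiding $\Y$, with polar coordinates $\varrho e^{-t}e^{i\varphi}$, $t\ge0$. Let $A$ equal $I$ outside the disc and have energy
\[
\int\Big(\frac2K|\partial_tu|^2+\frac K2|\partial_\varphi u|^2\Big)\,dt\,d\varphi
\]
inside it. Obtain $B$ by doubling the second term for $t\ge T$. Both coefficients lie in $\Acal_2(K)$.

The $k$th angular mode of an $A$-harmonic function is proportional to $e^{-K|k|t/2}$, and the mode $k=0$ does not detect the change. By (F3) and Lemma~\ref{lem:stat}(a), $\Ecal_\mu(\G_B,\G_A,\Y)\le Ce^{-KT}$.

Take $u=\eta(t-T)\cos\varphi$ with a fixed nonzero $\eta\in C_c^\infty(0,1)$, and let $v=L_Au$. This function is smooth. By scaling, $\|v\|_2\le Ce^T$ and $\|v\|_{H^\beta}\le Ce^{(\beta+1)T}$. By \eqref{eq:gap},
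\[
c\le\int v(y)\langle g_y,v\rangle\,dy\le\|v\|_2\,\|v\|_{H^\beta}\Big(\int\|g_y\|_{H^{-\beta}}^2\,dy\Big)^{1/2}.
\]
By \eqref{eq:mu}, the error on $\Y\cup\Y_{N'}$ is at least $ce^{-(2\beta+4)T}$ for large $N'$. Let $T\to\infty$. \qed

\section{Proof of Theorem \ref{thm:nl}}\label{app:nl}
We first show that, for some $\vartheta>0$ depending only on $K$,
\begin{equation}\label{eq:cont}
\D_\T(A,B)\le C\|A-B\|_{L^2}^{\vartheta}\qquad\text{for }A,B\in\Acal_2(K).
\end{equation}
Meyers' estimate \cite{Mey} gives $\|\nabla\G_Av\|_p\le C\|v\|_\infty$ for some $p>2$. Let $1/p+1/q=1/2$, $\|v\|_\infty\le1$ and $e=\G_Av-\G_Bv$. Then
\[
\|\nabla e\|_2\le C\|A-B\|_q\le C\|A-B\|_2^{2/q}.
\]
Poincar\'e's inequality, interpolation with the uniform H\"older bound, and $e(0)=0$ give \eqref{eq:cont}.

Put $A_v=\nabla_p^2W(x,\nabla\G_W(v))\in\Acal_2(K)$, and define $B_v$ from $W'$ in the same way. Let $\|v\|_\infty,\|f\|_\infty\le1$ and $|t|\le1$. Subtracting the two equations gives
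\[
\G_W(v+tf)-\G_W(v)=t\,\G_{\bar A}f,
\]
where $\bar A\in\Acal_2(K)$ is the average of $\nabla_p^2W$ along the segment between the two gradients. These gradients differ by $O(|t|)$ in $L^2$, so $\|\bar A-A_v\|_2\le C|t|$. By \eqref{eq:cont},
\begin{equation}\label{eq:taylor}
\|\G_W(v+tf)-\G_W(v)-t\,\G_{A_v}f\|_\infty\le C|t|^{1+\vartheta}.
\end{equation}

Let $\delta$ be the supremum on the right side of Theorem~\ref{thm:nl}. We may assume $\delta\le1$. Applying \eqref{eq:taylor} to $W$ and $W'$ gives
\[
\D_\Y(A_v,B_v)\le\inf_{0<t\le1}\big(2\delta/t+Ct^\vartheta\big)\le C\delta^{\vartheta/(1+\vartheta)} .
\]
Theorem~\ref{thm:ub} then yields $\D_\T(A_v,B_v)\le C\delta^{\theta'}$, with $\theta'=\theta\vartheta/(1+\vartheta)$. Since $\G_W(0)=\G_{W'}(0)=0$, estimate \eqref{eq:taylor} also gives
\[
\G_W(v)-\G_{W'}(v)=\int_0^1(\G_{A_{sv}}-\G_{B_{sv}})v\,ds .
\]
The integrand is bounded by $C\delta^{\theta'}$ in the supremum norm, which proves the theorem. \qed

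\end{document}
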